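# STOCHASTIC NEWTON-RAPHSON FROM A FIXED NUMBER OF FUNCTION MEASUREMENTS: LIMITS ON BIAS AND VARIANCE FOR QUADRATIC LOSSES

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Consider estimating the inverse Hessian of a loss function, or the Newton-Raphson step, from at most $m$ measurements of the loss. For a quadratic loss in any dimension $p$, the gradient and the Hessian both have unbiased estimates that use one measurement. This paper shows how far this extends to the inverse. The losses are quadratic with Hessian eigenvalues in $[1,\kappa]$, measurements are noise-free, and the value at the current iterate is not counted. Estimators may be adaptive, randomized and nonlinear, and need only have a bounded first moment. There are three results. First, the smallest worst-case bias in estimating any continuous function $f$ of the Hessian equals the error of the best polynomial approximation to $f$ of degree $m$, up to a factor that tends to one as $m/p\to0$. For the inverse, this error is $\frac{\kappa-1}{2\kappa}\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^m$. Second, an unbiased estimate of the inverse Hessian or of the Newton-Raphson step exists if and only if $m\ge p$. Third, for fixed $\kappa>1$ and $m\ge3p+4$, the smallest worst-case second moment of such an estimate is $(p^2/m)^{(1+o(1))p}$ as $p^2/m\to\infty$.

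### 1 INTRODUCTION

Simultaneous perturbation stochastic approximation (SPSA) replaces the gradient by a random vector that has nearly the right mean and costs two loss measurements, whatever the dimension $p$ (Spall 1992). A single estimate is very inaccurate, but the recursion averages the errors out. Spall (1995) extended the method to a stochastic form of Newton-Raphson. His algorithm takes three collinear measurements per iteration and uses them to update estimates of the gradient and the inverse Hessian. The inverse Hessian is learned gradually, through a second recursion for a matrix square root.

The natural improvement would be to treat the inverse Hessian as SPSA treats the gradient. One would form, from a few measurements, a random matrix whose mean is $H^{-1}$, and dispense with the second recursion. The mean field of the algorithm would then be the Newton-Raphson field from the first iteration on.

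This paper determines how closely that goal can be approached. With $m$ measurements in high dimension, the least possible bias is asymptotically that of the best polynomial of degree $m$ in $H$, even if the variance is unrestricted. The bias can be removed exactly when $m$ reaches $p$. After that, the variance of an unbiased estimate stays exponentially large in $p$ until $m$ is a constant fraction of the number of measurements that determines $H$ outright.

We first relate these results to earlier work. Estimates of $H$ itself from a few measurements are given by Spall (2000), Prashanth et al. (2017), Zhu (2021), and Pachal et al. (2026). The bias caused by inverting a random Hessian is known as inversion bias. Agarwal, Bullins, and Hazan (2017) reduce it by substituting independent Hessian samples into a truncated power series, and our upper bound on the bias uses their device. Dereziński and Mahoney (2019) and Dereziński et al. (2021) reduce it by determinantal weights and by sketching. Those papers work with sampled or sketched Hessians and do not bound what arbitrary estimators can do with loss values.

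The closest lower bounds for arbitrary algorithms are those of Braverman et al. (2020) and Chewi et al. (2023) for matrix-vector products, and of Dorn et al. (2026) for function values. They bound the error of a single output and do not constrain its mean. The distinction matters: an accurate gradient needs order $p$ measurements, while an unbiased one needs only one. We know of no earlier lower bound on the bias for general estimators of this kind.

Several of our tools are borrowed. The strategy of showing that an expected output is a polynomial of low degree is the polynomial method (Beals et al. 2001). The use of the dual of a best approximation problem is familiar from functional estimation (Cai and Low 2011). Removal of adaptivity by a random rotation appears in Wimmer, Wu, and Zhang (2014). The difficulty here is that an estimator may apply any function to real-valued measurements, so its mean need not be a polynomial in $H$. We find a family of Hessians, obtained by deleting one double eigenvalue from a fixed spectrum, on which the mean is a polynomial in the deleted eigenvalue. For the other two lower bounds we test the estimator against a determinantal differential operator.

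### 2 THE APPROACH

We place the current iterate at the origin and subtract the nominal measurement taken there, which is not counted. Norms are Euclidean for vectors and spectral for matrices. The leading $t\times t$ block of a matrix $A$ is written $A_{[t]}$. The following conditions are in force throughout.

**C.0** The loss is $L(\theta)=b^T\theta+\frac12\theta^TH\theta$ on $\mathbb R^p$. Here $b$ and $H$ are unknown, $\|b\|\le1$, and $I\preceq H\preceq\kappa I$ for a known $\kappa>1$.

**C.1** An estimator chooses at most $m$ points in sequence and observes $L$ exactly at each. The points and the output are measurable functions of a random seed and the values observed so far.

**C.2** The expected norm of the output is bounded over the losses in C.0.

Some of the lower bounds hold under a weaker form of C.1. We say that an estimator *uses $m$ directions* if it takes any finite number of measurements, at points that span a subspace of dimension at most $m$. One iteration of Spall (1995) uses one direction.

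Let $f$ and $w>0$ be continuous on $[1,\kappa]$. Define the minimax weighted bias and the error of best weighted approximation by

$$B_m=\inf_{\hat M}\ \sup_{b,H}\big\|(E\hat M-f(H))\,w(H)\big\|,\qquad \varepsilon_m=\min_{\deg q\le m}\ \max_{1\le x\le\kappa}w(x)|f(x)-q(x)|. \tag{1}$$

Two classical cases are of most interest (Achieser 1956). With $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$,

$$\varepsilon_m=\frac{\kappa-1}{2\kappa}\,\rho^m\qquad\text{for } f(x)=1/x,\ w(x)=1, \tag{2a}$$

$$\varepsilon_m=\frac{2\rho^{m+1}}{1+\rho^{2m+2}}\qquad\text{for } f(x)=1/x,\ w(x)=x. \tag{2b}$$

We begin by removing adaptivity. Call a random pair $(H,P)$ of symmetric $n\times n$ matrices *invariant* if its law is unchanged when both are conjugated by the same orthogonal matrix.

*Lemma.* Suppose that an estimator $\hat M$ on $\mathbb R^n$ uses $m<n$ directions and that $b=0$. There is a measurable matrix function $\Gamma$, depending on the seed, with the following property. For every invariant pair $(H,P)$ independent of the seed, $\big(\operatorname{tr}(\hat MP),\|\hat M\|\big)$ has the same law as $\big(\operatorname{tr}(\Gamma(H_{[m]})P),\|\Gamma(H_{[m]})\|\big)$.

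*Proof.* Fix the seed. Construct orthogonal matrices $V_0=I$ and $V_{t+1}=V_t(I_t\oplus O_t)$ so that the first $t$ columns of $V_t$ span the first $t$ directions used. If fewer than $m$ directions are used, add further ones by a fixed rule.

The block $C_t=(V_t^THV_t)_{[t]}$ determines all measurements in the first $t$ directions. Hence $O_t$ can be chosen as a measurable function of $C_t$, and $V_m$ and $\hat M$ are functions of $C_m$.

Suppose that $(V_t^THV_t,V_t^TPV_t)$ has the law of $(H,P)$. Conjugation by $I_t\oplus O$ leaves $C_t$ fixed, so for every orthogonal $O$ it preserves the conditional law of this pair given $C_t$. Conjugation by $I_t\oplus O_t$ therefore preserves the law of the pair. By induction, $(V_m^THV_m,V_m^TPV_m)$ has the law of $(H,P)$. Take $\Gamma(C_m)=V_m^T\hat MV_m$. Q.E.D.

Our first result identifies the least possible bias.

*Proposition 1.* Let $m\ge1$. Under C.0–C.2, $B_m\le\varepsilon_m$ in every dimension. If $p\ge4m+4$ and $K=\lfloor p/2\rfloor-m-1$, then

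$$\cos\Big(\frac{\pi m}{2K}\Big)\,\varepsilon_m\le B_m\le\varepsilon_m. \tag{3}$$

The lower bound holds even if $b=0$ is known, and it holds for all estimators that use $m$ directions.

*Proof.* For the upper bound, let $\Delta_1,\dots,\Delta_m$ be independent standard normal vectors, and put

$$\hat H_t=L(\Delta_t)(\Delta_t\Delta_t^T-I).$$

Odd moments vanish and $E[(\Delta^TH\Delta)\Delta\Delta^T]=(\operatorname{tr}H)I+2H$, so $E\hat H_t=H$. If $q(x)=\sum_kq_kx^k$ attains $\varepsilon_m$, then $\hat M=\sum_kq_k\hat H_1\cdots\hat H_k$ has mean $q(H)$. This gives $B_m\le\varepsilon_m$.

For the lower bound, assume that $\varepsilon_m>0$, and let $\beta$ be the worst-case weighted bias of $\hat M$. Put $n=2(m+K+1)\le p$. We use only $b=0$ and Hessians of the form $H\oplus I_{p-n}$. By projecting the measurement points and keeping the leading block of the output, we may work in $\mathbb R^n$.

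*Step 1: two sets of weights.* By the alternation theorem, there are points $z_1,\dots,z_{m+2}$ in $[1,\kappa]$ and numbers $a_j$ such that

$$\sum_ja_jq(z_j)=0\ \ (\deg q\le m),\qquad \sum_j\frac{|a_j|}{w(z_j)}=1,\qquad \sum_ja_jf(z_j)=\varepsilon_m. \tag{4}$$

The $a_j$ are the normalized divided-difference weights at the alternation points.

Let $x_1,\dots,x_K$ be the zeros of the Chebyshev polynomial of degree $K$, mapped affinely to $[1,\kappa]$. Ehlich and Zeller (1964) show that if $\deg q\le m<K$, then

$$\max_{[1,\kappa]}|q|\le\sec(\pi m/2K)\,\max_i|q(x_i)|.$$

By the Hahn-Banach theorem there are therefore numbers $\ell_{ij}$ with

$$\sum_i\ell_{ij}q(x_i)=q(z_j)\ \ (\deg q\le m),\qquad \sum_i|\ell_{ij}|\le\sec\Big(\frac{\pi m}{2K}\Big). \tag{5}$$

*Step 2: the test losses.* Let $\Lambda_i$ be the $n\times n$ diagonal matrix that lists each of $z_1,\dots,z_{m+2}$ twice, followed by each $x_l$ with $l\ne i$ twice. Let $P_j$ be the projection on the two coordinates assigned to $z_j$. Write $E_{ij}$ for expectation when

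$$(H,P)=(O\Lambda_iO^T,\ OP_jO^T)$$

and $O$ is a uniformly distributed orthogonal matrix. Put $r_{ij}=\frac12E_{ij}\operatorname{tr}(\hat MP)$. The projection $P$ has rank two, $f(H)P=f(z_j)P$, and $w(H)P=w(z_j)P$. Hence

$$|r_{ij}-f(z_j)|\le\beta/w(z_j). \tag{6}$$

*Step 3: cancellation of moments.* Write $C=H_{[m]}$ and $D=P_{[m]}$. We claim that

$$\mathcal L(Q):=\sum_{i,j}a_j\ell_{ij}E_{ij}Q(C,D)=0 \tag{7}$$

for every polynomial $Q$ in the entries of $C$ and $D$ that has degree at most one in $D$.

Let $Z$ be an $n\times m$ standard normal matrix, and let $T$ be a symmetric $m\times m$ matrix near zero. Each pair of rows of $Z$ that belongs to an eigenvalue $x$ contributes a factor $\det(I+xT)^{-1}$ to the Laplace transform of $Z^T\Lambda_iZ$. Thus, with

$$W(T)=\prod_{l=1}^{K}\det(I+x_lT)^{-1}\prod_{l=1}^{m+2}\det(I+z_lT)^{-1},$$

we have

$$E\,e^{-\operatorname{tr}(TZ^T\Lambda_iZ)/2}=\det(I+x_iT)\,W(T), \tag{8a}$$

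$$E\big[Z^TP_jZ\ e^{-\operatorname{tr}(TZ^T\Lambda_iZ)/2}\big]=2(I+z_jT)^{-1}\det(I+x_iT)\,W(T). \tag{8b}$$

Both right sides are polynomials of degree at most $m$ in $x_i$. Summing against $\ell_{ij}$ therefore replaces $x_i$ by $z_j$. The results are

$$\det(I+z_jT)\,W(T)\qquad\text{and}\qquad 2\operatorname{adj}(I+z_jT)\,W(T).$$

Apart from the common factor $W(T)$, these are polynomials of degree at most $m$ in $z_j$. Summing against $a_j$ gives zero. Differentiation at $T=0$ now shows that

$$\sum_{i,j}a_j\ell_{ij}\,E\,Q(Z^T\Lambda_iZ,\ Z^TP_jZ)=0. \tag{9}$$

To pass from (9) to (7), factor $Z=UR$. Here $U$ is a uniform orthonormal frame, and $R$ is an independent upper triangular matrix with positive diagonal and finite moments. The pair $(U^T\Lambda_iU,U^TP_jU)$ has the law of $(C,D)$ under $E_{ij}$. So (9) says that $\mathcal L(\mathcal RQ)=0$, where

$$(\mathcal RQ)(C,D)=E_R\,Q(R^TCR,\ R^TDR).$$

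The operator $\mathcal R$ preserves each finite-dimensional space of polynomials that are homogeneous of given degrees in $C$ and in $D$. The entry $(R^TCR)_{st}$ equals $R_{ss}R_{tt}C_{st}$ plus terms in entries of $C$ with smaller index sum, and the same holds for $D$. If monomials are ordered by their total index sum, $\mathcal R$ is therefore triangular with positive diagonal. It is thus invertible on each of these spaces, and (7) follows.

*Step 4: conclusion.* Given $C$, the law of $P$ is invariant under conjugation by $I_m\oplus O'$ for every orthogonal $O'$. Also $\operatorname{tr}P=2$. Hence

$$E_{ij}[P\mid C]=E_{ij}[D\mid C]\ \oplus\ \frac{2-\operatorname{tr}E_{ij}[D\mid C]}{n-m}\,I_{n-m}.$$

By (7), all moments of the matrix-valued signed measure

$$A\mapsto\sum_{i,j}a_j\ell_{ij}E_{ij}[P\,1_{\{C\in A\}}]$$

vanish. Its support is compact, so the measure is zero. By the Lemma, with integrability supplied by C.2, we obtain $\sum_{i,j}a_j\ell_{ij}r_{ij}=0$. Since $\sum_i\ell_{ij}=1$, Equations (4)–(6) give

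$$\varepsilon_m=\sum_{i,j}a_j\ell_{ij}\big(f(z_j)-r_{ij}\big)\le\beta\sec\Big(\frac{\pi m}{2K}\Big).$$

Q.E.D.

The same rate governs estimates of the Newton-Raphson step that never form a matrix. We ignore the sign of the step.

*Corollary.* Assume C.0–C.2, $m\ge1$ and $p\ge6m+2$. Let $\varepsilon_m$ be given by (2a). The smallest worst-case value of $\|E\hat s-H^{-1}b\|$ over vector estimators $\hat s$ lies between $\varepsilon_m/(4\sqrt m)$ and $\varepsilon_{m-1}$.

*Proof.* For standard normal $\Delta$, the vector $L(\Delta)\Delta$ has mean $b$. Multiplying it by an independent estimate of $H^{-1}$ that uses $m-1$ measurements gives the upper bound.

Conversely, let $\hat s$ have bias at most $\beta$. Restrict the problem to dimension $n=6m+2$, as in the preceding proof. Given a loss with zero linear term, draw $b$ uniformly from the unit sphere and add $b^T\theta$ to every measurement. Run $\hat s$ and output $n\hat sb^T$. For a unit vector $v$ we have $E|b^Tv|\le n^{-1/2}$, so this estimate of $H^{-1}$ has bias at most $\sqrt n\,\beta$. Proposition 1 with $K=2m$ gives $\beta\ge\varepsilon_m/\sqrt{12m+4}\ge\varepsilon_m/(4\sqrt m)$. Q.E.D.

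We next ask when the bias can vanish. Two preliminary facts are needed.

First, an unbiased estimate $\hat M$ of $H^{-1}$, or $\hat s$ of $H^{-1}b$, yields an unbiased estimate of $\operatorname{tr}H^{-1}$ for losses with zero linear term. In the first case take $\operatorname{tr}\hat M$. In the second, draw an index $l$ uniformly, add the $l$th coordinate of $\theta$ to every measurement, and output $p\hat s_l$. The number of measurements is unchanged, and the worst-case second moment grows by a factor of at most $p^2$.

Second, let $\partial$ be the matrix of operators $\frac12(1+\delta_{kl})\,\partial/\partial h_{kl}$ on symmetric matrices. This is the gradient for the Frobenius inner product. The symmetric Cayley identity (Gårding 1948; Caracciolo, Sokal, and Sportiello 2013) states that, for positive definite $H$,

$$\det(\partial)\,(\det H)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{p-1}2\big)(\det H)^{s-1}.$$

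Differentiate with respect to $s$ at $s=0$, and then apply $\sum_k\partial/\partial h_{kk}$. This gives

$$\det(\partial)\operatorname{tr}H^{-1}=-\frac{(p-1)!}{2^{p-1}}\ \frac{\operatorname{tr}H^{-1}}{\det H}. \tag{10}$$

*Proposition 2.* Under C.0–C.2, an unbiased estimator of $H^{-1}$ exists if and only if $m\ge p$. The same holds for $H^{-1}b$. No estimator that uses fewer than $p$ directions is unbiased for either quantity.

*Proof.* Suppose that $Y$ is unbiased for $\operatorname{tr}H^{-1}$ and uses $p-1$ directions. Choose a nonzero smooth function $\psi\ge0$ that is invariant under orthogonal conjugation and has compact support in $\{I\prec H\prec\kappa I\}$. The function $\nu=\det(\partial)\psi$ is also invariant.

Apply the Lemma with $P=I$ and $\hat M=YI/p$ to the positive and negative parts of $\nu$, each normalized to a probability density. We find that

$$\int E_H[Y]\,\nu(H)\,dH=E\int\operatorname{tr}\Gamma(H_{[p-1]})\,\nu(H)\,dH,$$

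where the outer expectation on the right is over the seed. Every term of $\det(\partial)$ contains a derivative with respect to an entry in the last row. The integral of $\nu$ over the entries of that row is therefore zero, and the right side vanishes. By unbiasedness and integration by parts, however, the left side equals

$$(-1)^p\int\psi\,\det(\partial)\operatorname{tr}H^{-1}\,dH.$$

This is nonzero by (10), a contradiction.

For sufficiency, we show that every function $F(b,H)$ that is smooth near the set in C.0 has a bounded unbiased estimator with $m=p$. The construction samples a Fourier representation, as in Barron (1993). Multiply $F$ by a smooth cutoff equal to one on that set. Then on the set,

$$F(b,H)=\int\Phi(v,S)\exp\big\{i\big(v^Tb+\tfrac12\operatorname{tr}(SH)\big)\big\}\,dv\,dS,$$

where $\Phi$ is integrable and $S$ ranges over symmetric matrices.

Draw $(v,S)$ from the density $\pi$ proportional to $\|\Phi\|$. Write $S=\sum_t\sigma_tu_tu_t^T$ and $v=\sum_tv_tu_t$ in an orthonormal eigenbasis of $S$. Almost surely all $\sigma_t$ and $v_t$ are nonzero. Measure $L$ at the $p$ points $\theta_t=(\sigma_t/v_t)u_t$. Then

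$$\sum_{t=1}^p\frac{v_t^2}{\sigma_t}L(\theta_t)=v^Tb+\tfrac12\operatorname{tr}(SH).$$

The exponential in the integral is thus known exactly. The real part of its product with $\Phi(v,S)/\pi(v,S)$ is bounded and has mean $F(b,H)$. Q.E.D.

The last result gives the price of unbiasedness. Let $\mathcal V_m$ be the infimum, over unbiased estimators, of the worst-case expected squared norm of the output. The statement holds for either target, $H^{-1}$ or $H^{-1}b$.

*Proposition 3.* Assume C.0–C.2 and $p\le m\le p^2$, and put $u=p^2/m$. There are positive constants $c_1$ and $c_2$, depending only on $\kappa$, such that

$$\mathcal V_m\ge\Big(\frac{c_1u}{\log 2u}\Big)^p, \tag{11a}$$

$$\mathcal V_m\le(c_2u)^p\quad\text{if } m\ge3p+4. \tag{11b}$$

*Proof.* We begin with (11b). By Cramer's rule, each entry of either target is $\pm\det A/\det H$. Here $A$ is a square matrix of order at most $p$, its entries are entries of $H$ or $b$, and its rows have squared norm at most $\kappa^2+1$. Each entry of $A$ costs at most three measurements, because

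$$h_{kl}=L(e_k+e_l)-L(e_k)-L(e_l),\qquad b_k=\tfrac12\big(L(e_k)-L(-e_k)\big),$$

where $e_k$ denotes a coordinate vector.

Put $N=\lfloor(m-4)/(3p)\rfloor\ge m/(14p)$. In each row independently, sample $N$ entries uniformly with replacement, and rescale them to obtain an unbiased estimate of that row. Its second moment is at most $(1+p/N)(\kappa^2+1)$. The determinant is linear in each row, so the resulting matrix $\hat A$ satisfies $E\det\hat A=\det A$. By Hadamard's inequality,

$$E(\det\hat A)^2\le\big[(1+p/N)(\kappa^2+1)\big]^p.$$

For standard normal $\Delta$, the variable $\exp\{-\frac12\Delta^T(H-I)\Delta\}$ lies in $(0,1]$ and has mean $(\det H)^{-1/2}$. It costs two measurements, since $\Delta^TH\Delta=L(\Delta)+L(-\Delta)$. Multiplying $\pm\det\hat A$ by two independent copies gives an unbiased estimate of one entry of the target. Finally, choose that entry uniformly at random, multiply by the number of entries, and set the others to zero. This increases the second moment by a factor of at most $p^4$, which is absorbed in $c_2^p$.

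We turn to (11a). Let $V<\infty$ be the worst-case second moment of an unbiased estimator. Write $H=h(I-X)$ with $h=(\kappa+1)/2$, and put $r=\min\{\frac12,\frac{\kappa-1}{\kappa+1}\}$. The reduction to the trace gives an estimator $Y$ that takes $m$ linear measurements of $X$ and satisfies

$$E_XY=F(X):=\operatorname{tr}(I-X)^{-1},\qquad E_XY^2\le V':=h^2p^2V\qquad\text{if }\|X\|\le r.$$

Extend its rule measurably to all possible observations.

*Step 1: a prior.* Let $G$ be standard normal in the space of symmetric matrices with the Frobenius inner product. Then

$$\Pr(\|G\|>\sqrt{2p}+t)\le2e^{-t^2/2}\qquad(t\ge0)$$

(Davidson and Szarek 2001). For a positive integer $\lambda$ to be chosen, put

$$d=\lambda p,\qquad s=\frac r{8\sqrt d},\qquad X=sG,\qquad \mathcal G=\{\|X\|\le r\}.$$

Below, $\|\cdot\|_k$ is the $L^k$ norm of a random variable. The tail bound gives

$$\big(2\Pr(\mathcal G^c)\big)^{1/4}\le2^{-d}.$$

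It also gives $(E\|G\|^{2k})^{1/2k}\le\sqrt{2p}+2\sqrt k\le4\sqrt d$ for $1\le k\le d$. Hence the Taylor polynomial $F_d(X)=\sum_{k=0}^d\operatorname{tr}X^k$ satisfies $\|F_d(X)\|_2\le2p$. On $\mathcal G$ we have $|F-F_d|\le p2^{-d}$.

*Step 2: a test variable.* Let $G'$ be an independent copy of $G$, and define

$$\phi=E\big[\det(G+iG')\mid G\big].$$

For independent scalar standard normal variables $g$ and $g'$, the conditional mean $E[(g+ig')^k\mid g]$ is the $k$th Hermite polynomial. So $\phi$ is real, and Gaussian integration by parts gives

$$E[Q(G)\phi]=E[\det(\partial)Q(G)] \tag{12}$$

for every polynomial $Q$.

Every complex $p\times p$ matrix satisfies $|\det Z|^2\le(\|Z\|_F^2/p)^p$, by the arithmetic-geometric mean inequality for its squared singular values. Also $E(\chi^2_a)^k\le(a+2k)^k$. Since $\|G+iG'\|_F^2$ is chi-squared with $p(p+1)$ degrees of freedom, we obtain

$$\|\phi\|_4\le(6p)^{p/2}. \tag{13}$$

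Let $\mathcal T$ denote the seed together with the observations. By Gram-Schmidt orthogonalization, adding measurements if necessary, we may assume that the observations are $\xi_t=\operatorname{tr}(A_tG)$ for $t\le m'=\min\{m,p(p+1)/2\}$. Here the $A_t$ are orthonormal symmetric matrices chosen in sequence. The $\xi_t$ are independent standard normal variables, and given $\mathcal T$, the component of $G$ orthogonal to the $A_t$ is standard normal on that orthogonal complement.

The corresponding component of $G+iG'$ is circularly symmetric, so it drops out of the expectation of the polynomial $\det$. Thus

$$E[\phi\mid\mathcal T]=E\Big[\det\sum_{t\le m'}(\xi_t+i\xi_t')A_t\ \Big|\ \mathcal T\Big],$$

with independent standard normal $\xi_t'$. The squared Frobenius norm of the sum is chi-squared with $2m'$ degrees of freedom. Since $m\ge p$, it follows that

$$\big\|E[\phi\mid\mathcal T]\big\|_2\le(4m/p)^{p/2}. \tag{14}$$

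*Step 3: the target is correlated with $\phi$.* By (10), with derivatives now taken in $X$,

$$\det(\partial)F(X)=(-1)^{p+1}\frac{(p-1)!}{2^{p-1}}\Big(\sum_{k\ge0}\operatorname{tr}X^k\Big)\exp\Big(\sum_{k\ge1}\frac{\operatorname{tr}X^k}k\Big)$$

near $X=0$. The product of the last two factors is a power series in the entries of $X$ with nonnegative coefficients and constant term $p$. The polynomial $\det(\partial)F_d$ is the truncation of the right side at degree $d-p$. Monomials in independent centered normal variables have nonnegative means. So (12) gives

$$|E[F_d(X)\phi]|\ge s^p\frac{p!}{2^{p-1}}\ge\Sigma:=\Big(\frac{r\sqrt p}{16e\sqrt\lambda}\Big)^p.$$

By Step 1, (13) and Hölder's inequality,

$$\big|E[F(X)\phi1_{\mathcal G}]-E[F_d(X)\phi]\big|\le3p\,2^{-\lambda p}(6p)^{p/2}.$$

The ratio of this bound to $\Sigma$ is $3p\,(16e\sqrt{6\lambda}\,2^{-\lambda}/r)^p$. It is at most $1/2$ for all $p$ once $\lambda\ge\lambda_0$, where the integer $\lambda_0$ depends only on $r$. For such $\lambda$, unbiasedness on $\mathcal G$ yields

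$$|E[Y\phi1_{\mathcal G}]|\ge\Sigma/2. \tag{15}$$

*Step 4: the estimate is nearly uncorrelated with $\phi$.* Let $\mathcal A=\{\Pr(\mathcal G\mid\mathcal T)\ge\frac12\}$. Both $Y$ and $\mathcal A$ are determined by $\mathcal T$, so

$$E[Y^21_{\mathcal A}]\le2E[Y^21_{\mathcal G}]\le2V'.$$

Markov's inequality gives $\Pr(\mathcal A^c)\le2\Pr(\mathcal G^c)$.

Write $1_{\mathcal G}=1_{\mathcal A}-1_{\mathcal A\setminus\mathcal G}+1_{\mathcal G\setminus\mathcal A}$. Apply (14) and the Cauchy-Schwarz inequality to the first term. Apply (13) and Hölder's inequality to the other two. This gives

$$|E[Y\phi1_{\mathcal G}]|\le\sqrt{2V'}\,\Big[(4m/p)^{p/2}+2\cdot2^{-\lambda p}(6p)^{p/2}\Big].$$

Choose $\lambda=\max\{\lambda_0,\lceil\log_2 2u\rceil\}$. The bracket is then at most $3(4m/p)^{p/2}$. Comparison with (15) shows that

$$h^2p^2V=V'\ge\frac1{72}\Big(\frac{r^2u}{1024\,e^2\lambda}\Big)^p.$$

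The factor $72h^2p^2$ is at most the $p$th power of a constant depending on $\kappa$, and $\lambda$ is at most such a constant times $\log2u$. This proves (11a). Q.E.D.

*Remark 1.* The lower bounds remain valid under any measurement noise that the estimator could generate itself, such as additive noise independent of the loss. The estimator that attains the upper bound in Proposition 1 keeps its mean under noise with zero conditional mean and bounded conditional variance, given the past and the current perturbation. The unbiased constructions in Propositions 2 and 3 use exact measurements.

*Remark 2.* It matters that the scale of $H^{-1}$ is to be estimated. With a single direction,

$$E\big[\Delta\Delta^Te^{-\Delta^T(H-I)\Delta/2}\big]=(\det H)^{-1/2}H^{-1}.$$

A positive multiple of the inverse Hessian is therefore available from three collinear measurements. The unknown multiple ranges from $\kappa^{-p/2}$ to $1$, and Proposition 2 shows that it cannot be removed with fewer than $p$ directions.

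*Remark 3.* It also matters that $m$ is a fixed limit. If only the expected number of measurements is limited, gradient descent with finite differences can be truncated at a random time, as in Rhee and Glynn (2015). That gives an unbiased Newton-Raphson step at an expected cost of order $p$ for fixed $\kappa$, but with no bound on the cost of an individual run.

### 3 SMALL-SCALE NUMERICAL ILLUSTRATION

Consider the step $\theta_{k+1}=\theta_k-\hat M_k\hat g_k$. Suppose that $\hat M_k$ is formed from $m$ fresh measurements, and that $\hat g_k$ is a conditionally independent unbiased gradient estimate. If $\theta^*$ is the minimizer, then

$$E[\theta_{k+1}-\theta^*\mid\theta_k]=\big(I-E[\hat M_k\mid\theta_k]\,H\big)(\theta_k-\theta^*).$$

For Newton-Raphson the matrix on the right is zero. Proposition 1, with $f(x)=1/x$ and $w(x)=x$, gives the smallest worst-case norm that it can have. In high dimension this is (2b), the contraction factor of $m+1$ steps of Chebyshev iteration.

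Table 1 evaluates (2b); no simulation is involved. By (3), the true minimax values are within $0.06$ percent of (2b) whenever $p\ge1000$ and $1\le m\le10$. The first row is the familiar value for the best scalar gain.

Table 1: Least Worst-Case Norm of $I-E[\hat M]H$ in High Dimension

| Measurements (or directions) $m$ | $\kappa=9$ | $\kappa=100$ | $\kappa=10^4$ |
|---|---|---|---|
| 0 | 0.800 | 0.980 | 0.9998 |
| 1 | 0.471 | 0.925 | 0.9992 |
| 2 | 0.246 | 0.843 | 0.9982 |
| 3 | 0.125 | 0.746 | 0.9968 |
| 10 | 0.001 | 0.217 | 0.9763 |

The row $m=1$ covers every matrix that can be computed from the three collinear measurements of one iteration of Spall (1995). Its limiting value is $(\kappa-1)^2/(\kappa^2+6\kappa+1)$, which is about $1-8/\kappa$ for large $\kappa$. The best scalar gain gives about $1-2/\kappa$. In this measure, no processing of those three values improves the order of dependence on $\kappa$. Bringing the norm below one half takes order $\sqrt\kappa$ measurements when $p$ is large.

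### 4 CONCLUDING REMARKS

For quadratic losses, the dimension-free estimation of the gradient in SPSA has no exact counterpart for the inverse Hessian. For $m$ small relative to $p$, the best mean is that of a polynomial of degree $m$. Unbiasedness becomes possible at exactly $m=p$. For fixed $\kappa$, an unbiased estimate with variance polynomial in $p$ needs order $p^2$ measurements, and $p(p+3)/2$ measurements already determine the loss.

These results do not conflict with the convergence of algorithms that accumulate Hessian information over many iterations, as that of Spall (1995) does. They show that such accumulation cannot be replaced by an unbiased estimate from a few measurements per iteration.

Several quantitative questions remain. We have not determined the least bias for $p/4-1<m<p$, or the least variance at a prescribed nonzero bias. The bounds in (11) differ by a logarithmic factor in the base. For $p\le m<3p+4$, we have shown only that $\mathcal V_m$ is finite and satisfies (11a).
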